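\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\So}{\operatorname{S}^1_1}
\newcommand{\Sz}{\operatorname{S}^0_0}
\newcommand{\Ne}{\operatorname{N}_0}
\newcommand{\RT}{\operatorname{RT}_0}
\newcommand{\realiz}[1]{{\rm R}(#1)}

\begin{document}

\title{Trading Depth for Size in the Exact Neural Network\\ Emulation of Tetrahedral Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
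\maketitle

\begin{abstract}
A regular tetrahedral partition with $n$ vertices of a bounded Lipschitz polyhedron $\Omega\subset\R^3$ can have $N\asymp n^2$ elements. Its continuous piecewise linear (CPwL) functions form a space of dimension $n$, but their known exact neural network (NN) emulations have size of order $N$. We show that for fixed $\Omega$ and every such partition, a deep ReLU NN of size $O(n^{4/7}N^{3/7}\log^3n)$, hence $O(n^{10/7}\log^3n)$, emulates all CPwL shape functions exactly. If the vertices lie on a uniform grid with polynomially many points, size $O(n\log^3n)$ suffices. Depth is necessary for the first of these bounds. For NNs with ReLU and binary step activations and depth at most $L$, where $5\le L\le(N/n)^{4/7}$, we prove that the worst-case size of an exact emulation is $N/L$ up to powers of $\log n$. In each of the other three lowest order spaces of the de Rham complex, and on every partition, some function requires size at least $N$ at every depth.
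\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Exact emulation of finite element (FE) spaces by neural networks (NNs) carries conformity and error estimates over from the FE method to classes of NNs. Its price is measured by the \emph{size} of the NN, the number of nonzero weights and biases. The natural benchmark for the size is the dimension of the FE space.

Longo, Opschoor, Disch, Schwab and Zech \cite{LODSZ} emulated all spaces of the lowest order discrete de Rham complex
\begin{equation}\label{eq:derham}
\So(\calT,\Omega)\xrightarrow{\ \operatorname{grad}\ }\Ne(\calT,\Omega)\xrightarrow{\ \operatorname{curl}\ }\RT(\calT,\Omega)\xrightarrow{\ \operatorname{div}\ }\Sz(\calT,\Omega)
\end{equation}
with size $O(|\calT|)$, assuming nothing about the shapes of the elements of $\calT$. In $\R^3$ this meets the benchmark for the last three spaces. For the space $\So$ of continuous piecewise linear (CPwL) functions, the number of elements can be quadratic in the dimension. We ask how far the size can be reduced in that case.

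\subsection{Previous work}

For $\So$, \cite[Proposition 5.1]{LODSZ} gives depth $5$ and size $O(|\calT|)$ with ReLU and binary step (BiSU) activations. With ReLU alone, \cite[Proposition 5.7]{LODSZ} gives logarithmic depth and loses at most a logarithm in the size. This extends the result of \cite{HLXZ} for convex patches.

Later constructions reduce the depth. ReLU NNs of bounded depth and of size linear in the number of pieces are given in \cite{Zanotti} for the plane and in \cite{Calegari} for compactly supported functions on simplicial meshes. Hu, Jin and Xu \cite{HJX} treat all polynomial degrees with two hidden layers and size $O(|\calT|)$. They obtain a size comparable to the dimension of the continuous FE space under shape regularity, and Hu and Xu \cite{HX} do so when boundedly many elements meet at each vertex. Both assumptions force $|\calT|=O(\dim\So)$. We know of no earlier exact emulation on general meshes with size of smaller order than $|\calT|$, and of no earlier size lower bound superlinear in $\dim\So$.

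For \emph{approximation}, it is well known that depth can replace size, because a deep NN can read many bits from one weight \cite{BMM,BHLM,Yarotsky,LSYZ,Siegel}. Reading bits does not by itself give exact emulation. The gradients on each element are real numbers whose denominator is the volume of that element, and a piecewise linear NN can neither multiply nor divide two real variables.

\subsection{Contributions}

Fix a bounded Lipschitz polyhedron $\Omega\subset\R^3$, and consider regular tetrahedral partitions with $n$ vertices and $N$ elements. Our main results are in Section~\ref{sec:main}.
\begin{enumerate}
\item[(i)] On every partition, with arbitrary real vertices, a ReLU NN of size $O(n^{4/7}N^{3/7}\log^3n)$ emulates all CPwL shape functions at every point of $\overline\Omega$. For vertices on a uniform grid with polynomially many points the size is $O(n\log^3n)$, which is optimal up to the logarithm (Theorem~\ref{thm:upper}). As in \cite{LODSZ}, the FE coefficients enter only the output layer.
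\item[(ii)] For ReLU and BiSU activations and depth at most $L$, where $5\le L\le(N/n)^{4/7}$, the worst-case size lies between $cN/(L\log n)$ and $CN\log^6n/L$ (Theorem~\ref{thm:tradeoff}). The lower bound holds even if a uniform error below $1/2$ is allowed for a function with values in $[0,1]$. So the size bounds of \cite{LODSZ} are worst-case optimal up to logarithms at their depths, and can be improved by a power of $N/n$ at larger depths.
\item[(iii)] No such improvement is possible for $\Ne$, $\RT$ or $\Sz$, by a parameter count (Proposition~\ref{prop:dim}).
\end{enumerate}

The upper bound rests on two constructions. The first divides exactly by any one of the $N$ element volumes, using far fewer than $N$ weights. It adapts Montgomery's simultaneous inversion \cite{Montgomery} to a model in which every use of a constant must be paid for. The second removes the BiSUs. Medians of shifted copies, as in \cite{LSYZ,Siegel}, leave an error near the faces of the mesh, and we eliminate that error in four rounds.

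We also use bit extraction \cite{BMM} and the point location method of Preparata and Tamassia \cite{PT}. The lower bound combines the counting argument of \cite{BMM,BHLM} with the hole filling of Nevo, Santos and Wilson \cite{NSW}.

\subsection{Layout}

Section~\ref{sec:nn} sets up the NN calculus. In Section~\ref{sec:bary} we compute barycentric coordinates with ReLU and BiSU activations, and in Section~\ref{sec:relu} we pass to ReLU alone. Section~\ref{sec:main} contains the main results and Section~\ref{sec:concl} discusses their scope. Two geometric proofs are given in Appendix~\ref{sec:proofs}.

\subsection{Notation and Finite Element spaces}

Throughout, $\Omega\subset\R^3$ is a bounded polyhedral domain which locally lies on one side of a Lipschitz graph. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\Omega$. Logarithms are to base $2$. For $x\in\R^3$ we write $\hat x=(1,x)\in\R^4$.

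A \emph{mesh}, or regular partition, is a finite set $\calT$ of disjoint open tetrahedra whose closures have union $\overline\Omega$ and intersect only in common vertices, edges or faces. The sets of these are denoted by $\calV$, $\calE$, $\calF$. The four spaces in \eqref{eq:derham} are the CPwL, N\'ed\'elec, Raviart--Thomas and piecewise constant spaces. Their members are affine on each element, and their dimensions are $|\calV|$, $|\calE|$, $|\calF|$ and $|\calT|$. The shape functions $\theta_p$, $p\in\calV$, are the nodal basis of $\So(\calT,\Omega)$. Following \cite{LODSZ}, an NN whose output is $(\theta_p)_{p\in\calV}$ is called a \emph{basis net}.

If $e$ edges meet at a vertex, the elements at that vertex are faces of a simple planar graph with $e$ nodes, so there are at most $2e$ of them. Summing over the vertices gives
\begin{equation}\label{eq:count}
|\calT|\le|\calE|\le|\calV|^2/2 .
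\end{equation}

\section{Neural networks}\label{sec:nn}

\subsection{Feedforward NNs}

We use the NNs of \cite[Section 2]{LODSZ}. An NN $\Phi$ of depth $L(\Phi)=L$ consists of $L$ affine maps. After each of the first $L-1$, every component passes through either the ReLU $\rho(t)=\max\{0,t\}$ or the BiSU $\sigma(t)=\mathbf 1_{\{t>0\}}$. The composite map is $\realiz\Phi$, and the size $M(\Phi)$ counts the nonzero weights and biases. A \emph{ReLU NN} has no BiSUs.

Under composition, depths add and sizes add up to a constant factor. NNs of equal depth can be run in parallel, and carrying one number through one layer takes size $O(1)$ \cite[Section 2.2]{LODSZ}. Every CPwL function on $\R^d$ with finitely many pieces is realized by a ReLU NN \cite{ABMM}. We use the last fact only for fixed functions, such as the median of seven numbers.

\subsection{Operations on NNs}

A \emph{program} is a fixed sequence of steps acting on $O(1)$ real registers. Each step writes one of the following to a register:
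\begin{itemize}
\item an affine function of the registers, at cost $1$;
\item $\sigma(t)$ for a register $t$, at cost $1$;
\item the product $bt$ of two registers, where $b$ holds $0$ or $1$, at cost $1$;
\item $c_it$, for a register $t$ and a register $i$ holding an integer, at cost $|I|$.
\end{itemize}
The last kind is a \emph{scaling step}. It comes with a nonempty finite set $I\subset\Z$ and real constants $c_k$, $k\in I$, and we put $c_k=0$ for $k\notin I$.

\begin{lemma}\label{lem:prog}
On a bounded set of admissible inputs, a program with $s$ steps and total cost $S$ is realized by an NN of depth $O(s)$ and size $O(S)$. The inputs of its BiSUs depend only on the arguments of the $\sigma$-steps and on the indices of the scaling steps.
\end{lemma}

\begin{proof}
All registers are bounded by some $\mu$. For $b\in\{0,1\}$ and integers $i,k$,
\[
bt=\rho(t-\mu+\mu b)-\rho(-t-\mu+\mu b),\qquad
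\mathbf 1_{\{i=k\}}=\sigma(i-k+\tfrac12)-\sigma(i-k-\tfrac12),
\]
and $c_it=\sum_{k\in I}c_k\mathbf 1_{\{i=k\}}t$. Thus each step, including the carrying of the other registers, takes $O(1)$ layers and size proportional to its cost.
\end{proof}

Programs can make conditional assignments, by the formula $t+b(t'-t)$. They can also remove the leading bit of a $w$-bit integer $z$ in $O(1)$ steps, since that bit equals $\sigma(z-2^{w-1}+\frac12)$.

\subsection{Expression of specific functions}

\begin{lemma}[Tables]\label{lem:table}
Given a table of $R$ records of $w$ bits and a number $g\ge1$, there is a program that returns the record at a given address in $O(gw+\log R)$ steps, at cost $O(R/g+gw+\log R)$.
\end{lemma}

\begin{proof}
We may round $g$ to a power of two. Pack each $g$ consecutive records into one integer. Split the bits of the address into the number of this integer and an offset. One scaling step with $t=1$ loads the integer, at cost $\lceil R/g\rceil$. Read its $g$ records in turn, bit by bit, and keep the one whose position equals the offset.
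\end{proof}

\begin{lemma}[Polynomials in selected points]\label{lem:poly}
Let $Q$ be a fixed polynomial in the coordinates of $k$ points, and let $P\subset\R^3$ be a nonempty finite set of numbered points. Given $t$ and the numbers of $p_1,\dots,p_k\in P$, a program computes $Q(p_1,\dots,p_k)\,t$ in $O(1)$ steps at cost $O(|P|)$, with constants depending on $Q$.
\end{lemma}

\begin{proof}
For each monomial of $Q$, multiply $t$ by its factors one at a time, with one scaling step per factor. Then form the linear combination of the results.
\end{proof}

\section{NN emulation of barycentric coordinates}\label{sec:bary}

In this section and the next, $\calT$ has at most $n$ vertices and at most $N\le n^2$ elements, and $g\in[1,\sqrt N]$ is a parameter. We put
\begin{equation}\label{eq:real}
L_g=g\log^3n,\qquad M_g=\frac Ng\log^3n+n\log^2n+ng^{3/4}.
\end{equation}
For an integer $B\ge1$, we call $\calT$ \emph{$B$-integral} if its element volumes are proportional to integers in $[1,2^B]$. For such meshes, all statements also hold with
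\begin{equation}\label{eq:int}
L_g=g(\log^3n+B),\qquad M_g=\frac Ng\log^3n+n\log^2n+gB .
\end{equation}
In both cases $L_g\le M_g$ and $n\le M_g$.

\subsection{Locating the element}

\begin{proposition}\label{prop:locate}
Give each element a label of $O(\log n)$ bits. There are a finite union $Z$ of planes, containing all faces of $\calT$, and a program which on input $y\in\Omega\setminus Z$ returns the label of the element containing $y$. It has $O(g\log^3n)$ steps and cost $O((N/g)\log^3n+n\log^2n)$.
\end{proposition}

The proof, in Appendix~\ref{sec:prooflocate}, uses a search structure which stores only integers. Each plane needed in the search is recomputed from vertices by Lemma~\ref{lem:poly}.

\subsection{Exact division by element volumes}

Order the vertices $p_0,\dots,p_3$ of each element $T$ so that $D_T=\det(\hat p_0,\dots,\hat p_3)=6|T|$.

\begin{proposition}\label{prop:divide}
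The elements have labels of $O(\log n)$ bits such that a program computes $t/D_T$ from $t$ and the label of $T$, in $O(g\log n)$ steps and at cost $O(N/g+ng^{3/4}+g\log n)$. If $\calT$ is $B$-integral, $O(gB+\log n)$ steps and cost $O(N/g+gB+\log n)$ suffice.
\end{proposition}

\begin{proof}
Let $m=\lfloor g^{1/4}\rfloor$ and split $\calV$ into $m$ blocks of at most $\lceil n/m\rceil$ vertices. The \emph{type} of an element is the quadruple of blocks containing its vertices. There are at most $g$ types. Put $R=\lceil N/g\rceil$ and divide the elements of each type into batches of $R$, with at most one smaller batch per type. This gives $J\le N/R+g\le2g$ batches. Write them as the columns of an $R\times J$ array, leaving unused positions empty. The elements in one column have only $O(n/g^{1/4})$ vertices altogether.

Label each element by its position $(r,j)$. Let $D_{rj}$ be the determinant at that position, or $1$ if it is empty. Then
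\begin{equation}\label{eq:montgomery}
\frac t{D_{rj}}=t\,c_r\prod_{j'\ne j}D_{rj'},\qquad\text{where}\quad c_r=\prod_{j'=1}^JD_{rj'}^{-1}.
\end{equation}
One scaling step of cost $R$ multiplies $t$ by $c_r$. A second one loads an integer of $O(J\log n)$ bits which lists, for each position in row $r$, the numbers of its four vertices or a mark that it is empty.

Now process $j'=1,\dots,J$ in turn. Read the next entry of the list, in $O(\log n)$ steps. Multiply the current value by the determinant of the four vertices, using Lemma~\ref{lem:poly} with $P$ the vertex set of column $j'$. Keep the product unless $j'=j$ or the position is empty. The set $P$ does not depend on the input, so this is a program. By \eqref{eq:montgomery} it computes $t/D_{rj}$, and its cost is $O(R+J(\log n+n/g^{1/4}))$.

In the $B$-integral case, write $D_T=u\,d_T$ with integers $1\le d_T\le2^B$. Apply \eqref{eq:montgomery} to the $d_T$, include $1/u$ in $c_r$, and store the $d_T$ themselves in the list. Horner's scheme multiplies a register by such an integer in $O(B)$ steps of cost $1$.
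\end{proof}

For $T\in\calT$, let $\Theta^T:\R^4\to\R^\calV$ be the linear map that sends $\hat p$ to the unit vector $e_p$ for each vertex $p$ of $T$. Thus $\Theta^T(\hat x)$ lists the barycentric coordinates of $x$ with respect to $T$, padded with zeros. Here $x$ need not lie in $T$.

\begin{corollary}\label{cor:bary}
There is an NN $\Lambda$ of depth $O(L_g)$ and size $O(M_g)$ with the following property. On input $(y,x)$ with $y\in T\setminus Z$, $T\in\calT$ and $x\in\overline\Omega$, it returns the four barycentric coordinates of $x$ with respect to $T$ and the vector $\Theta^T(\hat x)$. The inputs of its BiSUs depend on $y$ only.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:locate} to find the numbers of the vertices $p_0,\dots,p_3$ of $T$ and its label from Proposition~\ref{prop:divide}. By Cramer's rule, the barycentric coordinates are $\lambda_a=\Delta_a/D_T$, where $\Delta_a$ is the determinant $D_T$ with $\hat p_a$ replaced by $\hat x$. Lemma~\ref{lem:poly}, applied to the components of $\hat x$, gives $\Delta_a$ at cost $O(n)$. Proposition~\ref{prop:divide} then gives $\lambda_a$. No register that depends on $x$ is used as an index or as an argument of $\sigma$. Apply Lemma~\ref{lem:prog}, and append $O(1)$ layers of size $O(n)$ that compute $\sum_a\mathbf 1_{\{p_a=p\}}\lambda_a$ for all $p\in\calV$.
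\end{proof}

\section{ReLU NN emulation of CPwL shape functions}\label{sec:relu}

Taking $y=x$ in Corollary~\ref{cor:bary} gives a basis net that uses BiSUs and is exact almost everywhere. We now obtain one that uses only ReLUs and is exact everywhere.

Let $\mathcal C=\{s\hat x:s\ge0,\ x\in\overline\Omega\}$ and $\Theta(s\hat x)=s\,(\theta_p(x))_{p\in\calV}$. For $\xi=(\xi_0,\dots,\xi_3)\in\mathcal C$, the vector $\Theta(\xi)$ is the unique $w\ge0$ that is supported on the vertices of one element and satisfies $\sum_pw_p\hat p=\xi$. Its entries sum to $\xi_0$. We call $\xi\in\mathcal C$ \emph{$(k,\eta)$-balanced} if at least $k$ entries of $\Theta(\xi)$ are at least $\eta\xi_0$. For a vector $w$, let $\tau_k(w)$ be the sum of all but the $k$ largest of the numbers $|w_p|$.

The next lemma approximates $\Theta$ with an error controlled by its small entries. The constant $\gamma$ depends on the mesh, but it affects only the values of the weights.

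\begin{lemma}\label{lem:approx}
Let $k\in\{1,2,3,4\}$ and $\eta>0$. There are $\gamma\ge1$ and a ReLU NN of depth $O(L_g)$ and size $O(M_g)$, with input $\xi\in\R^4$ and outputs $A(\xi)\in\R^\calV$ and $t(\xi)\in\R$, such that for every $(k,\eta)$-balanced $\xi$,
\begin{equation}\label{eq:approx}
\|A(\xi)-\Theta(\xi)\|_\infty\le\gamma\tau,\qquad\tau\le t(\xi)\le\gamma\tau,\qquad\text{where }\tau=\tau_k(\Theta(\xi)).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to construct an NN with input $x\in\overline\Omega$ that works for $\xi=\hat x$. Indeed, carrying $\xi_0$ through the layers and replacing each bias $b$ by $b\xi_0$ makes a ReLU NN positively homogeneous.

\textbf{Step 1: shifts into $\Omega$.} There are a ReLU NN $\nu:\R^3\to\R^3$ and $c>0$, depending only on $\Omega$, such that
\begin{equation}\label{eq:inward}
x+\delta(\nu(x)+u)\in\Omega\qquad\text{for }x\in\overline\Omega,\ |u|\le c,\ 0<\delta\le c .
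\end{equation}
This is a standard property of Lipschitz domains. Near any point of $\overline\Omega$ it holds with a constant vector in place of $\nu$. Take finitely many such neighborhoods covering $\overline\Omega$, with vectors $\nu_i$ and a subordinate partition of unity $\chi_i$. Making the displacements $\delta\chi_i(x)(\nu_i+u)$ one after another proves \eqref{eq:inward} for $\sum_i\chi_i\nu_i$ and small $c$. Approximate this field within $c/2$ by a CPwL field and halve $c$.

Put $y_j(x)=x+\delta(\nu(x)+u_j)$ for $j=1,\dots,7$, with $|u_j|\le c$ to be chosen. By uniform continuity we can fix $\delta$, independently of the $u_j$, so small that
\begin{equation}\label{eq:close}
\|\Theta^T(\hat x)-\Theta(\hat x)\|_\infty\le\eta/2\qquad\text{whenever }y_j(x)\in T .
\end{equation}

\textbf{Step 2: removal of the BiSUs.} The inputs of the BiSUs of $\Lambda$ are piecewise affine in $y$. Add finitely many planes to $Z$ so that, on each component of its complement, each of them is affine and either identically zero or nowhere zero.

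The normals of any four planes are linearly dependent. So if the points $z+\delta u_j$, for four distinct $j$ and some $z\in\R^3$, lie on four given planes, then the $u_j$ satisfy a nontrivial affine equation. Choose the $u_j$ to avoid these finitely many equations. Then for each $x$ at most three of the $y_j(x)$ lie in $Z$. By compactness there is a compact set $Y\subset\Omega\setminus Z$ such that, for each $x\in\overline\Omega$, at least four of the $y_j(x)$ lie in $Y$. We call those $j$ \emph{good}.

On $Y$, the positive inputs of the BiSUs are at least some $\varepsilon>0$. Replace each $\sigma(s)$ in $\Lambda$ by $\rho(s/\varepsilon)-\rho(s/\varepsilon-1)$. By induction on the layers, the resulting ReLU NN agrees with $\Lambda$ on $Y\times\overline\Omega$. We run seven copies of it, on the inputs $(y_j(x),x)$.

\textbf{Step 3: the good copies.} Let $\hat x$ be $(k,\eta)$-balanced, let $\theta=\Theta(\hat x)$, and let $G\subset\calV$ index $k$ largest entries of $\theta$. Let $j$ be good, $y_j(x)\in T$ and $w=\Theta^T(\hat x)$. By \eqref{eq:close}, $w_p\ge\eta/2$ for $p\in G$, so $G$ consists of vertices of $T$. Hence
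\[
w=\sum_{p\in G}\theta_pe_p+\sum_{p\notin G}\theta_p\Theta^T(\hat p).
\]
With $\kappa=\max_{T'\in\calT,\,p\in\calV}\|\Theta^{T'}(\hat p)\|_1\ge1$, this gives $\|w-\theta\|_\infty\le2\kappa\tau$ and $\tau_k(w)\le\kappa\tau$.

Conversely, let $x\in\overline{T'}$. Then $G$ consists of vertices of $T'$, and applying $\Theta^{T'}$ to $\hat x=\sum_pw_p\hat p$ gives $\tau\le\kappa\sum_{p\notin G}|w_p|$. If $G$ indexes $k$ largest entries of $|w|$, the last sum is $\tau_k(w)$. Otherwise $\tau_k(w)\ge\eta/2\ge\eta\tau/2$. With $\kappa'=\max\{\kappa,2/\eta\}$, we obtain in both cases
\[
\tau\le\kappa'\tau_k(w)\le\kappa'\kappa\,\tau .
\]

\textbf{Step 4: medians.} The number $\tau_k(w)$ is a fixed CPwL function of the four barycentric coordinates. Let $t$ be $\kappa'$ times the median of this function over the seven copies, and let $A$ be the componentwise median of their vector outputs. A median of seven numbers lies in every interval containing four of them. So \eqref{eq:approx} holds with $\gamma=\max\{2,\kappa'\}\kappa$. The medians take $O(1)$ layers and size $O(n)$.
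\end{proof}

\begin{theorem}\label{thm:basisnet}
There is a ReLU NN $\Phi$ of depth $O(L_g)$ and size $O(M_g)$ such that $\realiz\Phi(x)=(\theta_p(x))_{p\in\calV}$ for all $x\in\overline\Omega$.
\end{theorem}

\begin{proof}
Let $\xi$ be $(k,\eta)$-balanced, $\theta=\Theta(\xi)$ and $\tau=\tau_k(\theta)$. With the NN of Lemma~\ref{lem:approx}, compute
\[
\alpha_p=\rho\big(A_p(\xi)-(\gamma+1)t(\xi)\big),\qquad\xi'=\xi-\sum_{p\in\calV}\alpha_p\hat p .
\]
By \eqref{eq:approx}, the argument of $\rho$ lies between $\theta_p-\gamma'\tau$ and $\theta_p-\tau$, where $\gamma'=\gamma(\gamma+2)$. Therefore
\begin{equation}\label{eq:peel}
\min\{\theta_p,\tau\}\le\theta_p-\alpha_p\le\min\{\theta_p,\gamma'\tau\}.
\end{equation}
Thus $\theta-\alpha$ is nonnegative and supported on the vertices of one element. It follows that $\xi'\in\mathcal C$ and
\[
\Theta(\xi)=\alpha+\Theta(\xi').
\]
If $k\le3$, the $k+1$ largest entries of $\theta$ are at least $\tau/3$. By \eqref{eq:peel}, the same entries of $\Theta(\xi')$ are at least $\tau/3$, while $\xi_0'\le4\gamma'\tau$. So $\xi'$ is $(k+1,1/(12\gamma'))$-balanced. If $k=4$, then $\tau=0$ and $\xi'=0$.

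Every $\xi^{(1)}=\hat x$ is $(1,1/4)$-balanced. Four rounds, with $k=1,2,3,4$, therefore give vectors $\xi^{(k)}$ and $\alpha^{(k)}$ with $\Theta(\hat x)=\alpha^{(1)}+\dots+\alpha^{(4)}$.

Carrying the long vectors $\alpha^{(k)}$ through later rounds would be too expensive. Instead, $\Phi$ performs the first three rounds keeping only $\xi^{(1)},\dots,\xi^{(4)}\in\R^4$. It then computes all four $\alpha^{(k)}$ from these in parallel and adds them. This uses seven NNs from Lemma~\ref{lem:approx} and $O(n+L_g)$ further weights.
\end{proof}

\section{NN emulation of FE spaces. Upper and lower size bounds}\label{sec:main}

We say that $\Phi$ \emph{emulates} $v$ if $\realiz\Phi=v$ almost everywhere in $\Omega$. Multiplying the output layer of a basis net by the row vector $(v(p))_{p\in\calV}$ gives an emulation of $v\in\So(\calT,\Omega)$. This keeps the hidden layers and does not increase the size.

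\begin{theorem}\label{thm:upper}
Let $\calT$ be a mesh of the bounded Lipschitz polyhedron $\Omega\subset\R^3$ with $n$ vertices and $N$ elements. There is a ReLU basis net $\Phi$, exact on all of $\overline\Omega$, with
\[
L(\Phi)\le C(N/n)^{4/7}\log^3n,\qquad M(\Phi)\le Cn^{4/7}N^{3/7}\log^3n\le Cn^{10/7}\log^3n .
\]
If $\calT$ is $B$-integral, there is also one with
\[
L(\Phi)\le C(N/n)(\log^3n+B),\qquad M(\Phi)\le Cn(\log^3n+B).
\]
\end{theorem}

\begin{proof}
We have $n/4\le N\le n^2$. Apply Theorem~\ref{thm:basisnet} with $g=\max\{1,(N/n)^{4/7}\}$ in \eqref{eq:real}, and with $g=\max\{1,N/n\}$ in \eqref{eq:int}.
\end{proof}

If $\calV\subset q^{-1}\Z^3$ with $q\ge2$, then each $q^3D_T$ is an integer of size $O(q^3)$, so one may take $B=O(\log q)$. For $q$ polynomial in $n$, the size is therefore of order at most $n\log^3n$.

For the lower bound we need meshes that encode many bits in few vertices. The following lemma is proved in Appendix~\ref{sec:proofmesh}.

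\begin{lemma}\label{lem:mesh}
For every integer $h\ge1$ there are points $z_1,\dots,z_{h^2}\in\Omega$ with the following property. For each $\epsilon\in\{0,1\}^{h^2}$ there are a mesh $\calT$ of $\Omega$ with at most $9h+C$ vertices and a function $v_\epsilon\in\So(\calT,\Omega)$, with nodal values in $\{0,1\}$, such that $v_\epsilon(z_k)=\epsilon_k$ for all $k$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$ there are a mesh $\calT$ of $\Omega$ with at most $n$ vertices and $v\in\So(\calT,\Omega)$ with $0\le v\le1$ such that every NN $\Phi$ with ReLU and BiSU activations and $\|v-\realiz\Phi\|_{L^\infty(\Omega)}<1/2$ satisfies
\[
L(\Phi)\,M(\Phi)\ge c\,n^2/\log n .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:mesh} with $h=\lfloor n/10\rfloor$ and put $K=h^2$. Suppose that each $v_\epsilon$ is approximated with error below $1/2$ by an NN $\Phi_\epsilon$ whose depth times size is at most $c_0K/\log K$, where $0<c_0\le1$. The $v_\epsilon$ are continuous and finite in number. So there are points $z_k'$ near $z_k$ such that, for all $\epsilon$ and $k$, we have $\realiz{\Phi_\epsilon}(z_k')>1/2$ if and only if $\epsilon_k=1$.

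We count the patterns of these inequalities for NNs of depth $L$ and size $M$. A neuron with zero bias and no nonzero incoming weight outputs $0$, so we may take all hidden layers to have $M$ neurons. There are at most $2^{ML}$ choices of activations and $(L(M+4)^2)^M$ choices of positions for the nonzero parameters. Fix these, and regard the parameters as $M$ real variables.

We use the following bound \cite[Theorem 8.3]{AB}: for $m\ge M$ polynomials of degree at most $L$ in $M$ variables, the vector recording which of them are positive takes at most $2(2emL/M)^M$ values. Once it is known which preactivations in the earlier layers are positive at the points $z_k'$, the at most $KM$ preactivations of the next layer at these points are fixed polynomials of degree at most $L$. The same holds for the outputs minus $1/2$. Hence the number of patterns is at most
\[
2^{ML}\big(L(M+4)^2\big)^M\big(2(2eKL)^M\big)^L\le K^{CML}\le2^{Cc_0K}.
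\]
There are at most $K^2$ pairs $(M,L)$. For small $c_0$ and large $K$ the total is less than $2^K$, a contradiction.
\end{proof}

Let $\calM(n,N,L)$ be the least $M$ such that, on every mesh of $\Omega$ with at most $n$ vertices and at most $N$ elements, every function in $\So$ is emulated by an NN with ReLU and BiSU activations, depth at most $L$ and size at most $M$.

\begin{theorem}\label{thm:tradeoff}
Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron. For sufficiently large $n$, for $n\le N\le n^2$ and for $5\le L\le(N/n)^{4/7}$,
\[
\frac{c}{\log n}\cdot\frac NL\ \le\ \calM(n,N,L)\ \le\ C\log^6n\cdot\frac NL .
\]
There is a constant $C_0$, depending only on $\Omega$, such that for $L\ge C_0\log^3n$ the upper bound is attained by ReLU NNs.
\end{theorem}

\begin{proof}
For the lower bound, use Theorem~\ref{thm:lower} with $\lfloor\sqrt N\rfloor\le n$ in place of $n$. By \eqref{eq:count}, that mesh has at most $N$ elements.

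Let $C_0\ge1$ be the constant in the depth bound of Theorem~\ref{thm:basisnet}. If $L\ge C_0\log^3n$, apply that theorem with $g=L/(C_0\log^3n)\le\sqrt N$. The first term of $M_g$ in \eqref{eq:real} is $C_0N\log^6n/L$, and the other two are covered by $n\le ng^{3/4}\le nL^{3/4}\le N/L$. If $5\le L<C_0\log^3n$, use the emulation of depth $5$ and size $O(N)$ from \cite[Proposition 5.1]{LODSZ}.
\end{proof}

Finally, a standard parameter count shows what no depth can achieve.

\begin{proposition}\label{prop:dim}
Let $\calT$ be any mesh and let $V$ be one of the spaces in \eqref{eq:derham}. There is $v\in V$ such that every NN with ReLU and BiSU activations that emulates $v$ has size at least $\dim V$. For $\Ne$, $\RT$ and $\Sz$, this is at least $|\calT|$.
\end{proposition}

\begin{proof}
Fix a basis of $V$, and let $\mathbb F\subset\R$ be the field generated by the coefficients of the affine pieces of the basis functions. Choose $v$ whose coordinates in this basis are algebraically independent over $\mathbb F$. These coordinates are $\mathbb F$-linear combinations of the coefficients of the pieces $v|_T$. If $\Phi$ emulates $v$, each $T$ contains an open set on which the activation pattern of $\Phi$ is constant. So the coefficients of $v|_T$ are integer polynomials in the $M(\Phi)$ nonzero parameters. Comparing transcendence degrees gives $M(\Phi)\ge\dim V$. The last claim follows from \eqref{eq:count} and $|\calF|\ge2|\calT|$.
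\end{proof}

\section{Extensions and conclusions}\label{sec:concl}

\subsection{Precision of the weights}

Our NNs store long integers in single weights, and they are not proposed for floating point computation. For general meshes this cannot be avoided. NNs of size at most $M\ge2$ with parameters from a fixed set of $2^b$ numbers realize at most $2^{O(M(b+\log M))}$ functions. By Lemma~\ref{lem:mesh}, uniform error below $1/2$ therefore requires $M(b+\log M)\ge cn^2$ in the worst case, whatever the depth.

\subsection{Conclusions}

In three dimensions, $\So$ is the only space of the lowest order de Rham complex for which the size $O(|\calT|)$ of \cite{LODSZ} can be improved by more than a constant. The improvement concerns meshes with many more elements than vertices, which are necessarily far from shape regular. Up to logarithms, its worst-case amount is the depth, for depths up to $(N/n)^{4/7}$.

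Beyond that range we have not determined the optimal size for arbitrary real vertices. At unrestricted depth, the worst case over meshes with $n$ vertices lies between $n$ and $O(n^{10/7}\log^3n)$. The second part of Theorem~\ref{thm:upper} shows that, in our construction, the polynomial gap comes entirely from the division by element volumes. An extension to dimension $d\ge4$ would also need a substitute for Proposition~\ref{prop:locate}, whose proof uses planar cross sections.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:bary}}\label{sec:prooflocate}

The method below is that of \cite{PT}, which builds on \cite{ST}. The list in Step 2 also appears in \cite{KMSW}. We give a full proof because we need to know exactly how the search uses real numbers.

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Fix a partition of $\overline\Omega$ into closed tetrahedra, independent of $\calT$. Let $P$ consist of its vertices and those of $\calT$, so that $|P|=O(n)$. In $O(1)$ steps we find the tetrahedron $K$ of this partition that contains $y$. It remains to describe the search in one $K$.

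The sets $\overline T\cap K$ with nonempty interior are called \emph{cells}. They form a face-to-face subdivision of $K$ into at most $N$ convex polytopes, each with at most eight facets. Each facet plane is spanned by three points of $P$. Choose Cartesian coordinates such that, for every $K$, no facet is parallel to the first axis and the vertices of the subdivision have distinct third coordinates. We call the third coordinate \emph{time}.

\textbf{Step 1: tests.} We use the signs of three kinds of affine functions of $y$.
\begin{enumerate}
\item[(a)] For a facet plane through $p,p',p''\in P$, the function $\ell(y)=\det(\hat y,\hat p,\hat p',\hat p'')$.
\item[(b)] For an edge on two distinct facet planes $\ell,\ell'$, the function $(\partial_1\ell')\ell-(\partial_1\ell)\ell'$. It compares $y_2$ with the second coordinate of the point of the edge at time $y_3$.
\item[(c)] For a vertex on three facet planes $\ell_1,\ell_2,\ell_3$ with independent normals, the determinant with rows $(\partial_1\ell_i,\partial_2\ell_i,\ell_i(y))$. It compares $y_3$ with the time of the vertex.
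\end{enumerate}
A test is specified by its kind, a sign and at most nine points of $P$, hence by $O(\log n)$ bits. By Lemma~\ref{lem:poly}, it is evaluated from this description in $O(1)$ steps at cost $O(n)$. Let $Z$ be the union of the zero planes of all tests and the planes of all faces of $\calT$.

\textbf{Step 2: a list for each cross section.} Consider a nonempty cross section of $K$ at a time which is not that of a vertex. It is a convex polygon, subdivided into convex \emph{polygons} with \emph{segments} as sides. These are the sections of cells and facets, and their \emph{corners} are the sections of edges. Let the first axis point right and the second up. No segment is horizontal, and we direct all segments upward. The boundary of each polygon consists of a left and a right path from its bottom to its top. By convexity:
\begin{itemize}
\item on the left path, each segment except the highest is the rightmost segment ending at its upper end;
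\item on the right path, each segment except the lowest is the leftmost segment starting at its lower end.
\end{itemize}

Start a list with the lowest segment on the left boundary of the cross section. If the last item is a segment $e$ with upper end $u$, continue as follows.
\begin{enumerate}
\item[(R1)] If $e$ is the rightmost segment ending at $u$, append the leftmost segment starting at $u$. Stop instead if $u$ is the top of the cross section.
\item[(R2)] Otherwise $u$ is the top of the polygon $F$ to the right of $e$. Append $F$, and then the lowest segment of its right path.
\end{enumerate}

\emph{Claim 1. Each segment and polygon is listed exactly once. The items meeting a horizontal line that avoids all corners are listed from left to right.}

We maintain a directed path $\Gamma$ from the bottom to the top of the cross section through the current segment $e$. Its segments below $e$ are rightmost at their upper ends, and those above $e$ are leftmost at their lower ends. Initially $\Gamma$ is the left boundary. Rule (R1) leaves $\Gamma$ unchanged. In (R2), the first property above shows that the left path of $F$ is part of $\Gamma$. We replace it by the right path, which preserves the invariant by the second property. By induction, no item is repeated, and the listed items are those strictly to the left of $\Gamma$ together with the segments of $\Gamma$ up to $e$. So the process stops, and then $\Gamma$ is the right boundary. Each polygon is listed after its left path and before its right path. This proves Claim 1.

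For a contiguous sublist $I$, let $G_I$ be the directed graph formed by its segments and the sides of its polygons.

\emph{Claim 2. The graph $G_I$ has a corner reachable from all its corners, and a corner from which all its corners are reachable.}

We prove the first assertion by induction on the length of $I$. We show in addition that this corner $w$ is reached from the top of the last item by following leftmost segments, all of which lie in $G_I$. For a single item, $w$ is its top. When a polygon $F$ is appended, its top is that of the preceding segment, and all its corners reach that top. When the lowest segment of the right path of $F$ is appended, the leftmost segments lead from its upper end along that path to the top of $F$. When a segment is appended by (R1), either $u=w$, and its upper end becomes the new $w$, or it is the first segment of the existing path to $w$. For the second assertion, note that rotating the plane by $\pi$ and reversing the list preserves the rules for consecutive items.

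\textbf{Step 3: storing all lists.} Cut each cell and each facet at the times of its own vertices. This gives $O(N)$ \emph{pieces}, and we regard each list as a word whose letters are pieces. During the lifetime of a piece, its corners stay on the same edges and its sides keep their directions. Likewise, the directions of the segments at a corner are constant along the whole edge that carries it.

It follows that the word changes only at the time of a vertex $u$. If $k(u)$ cells and facets contain $u$, at most $k(u)$ letters disappear and at most $k(u)$ appear. Two consecutive letters that both survive remain consecutive. For a polygon and a segment this is determined by the piece of the polygon. For two segments it is determined by the directions at their common corner, whose edge does not end at $u$. So the new word is a concatenation of at most $k(u)+1$ contiguous parts of the old word and at most $k(u)$ new letters. Moreover $\sum_uk(u)=O(N)$.

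Store each word at the leaves of a height-balanced binary tree. Such trees have height $O(\log n)$, and splitting or concatenating them changes $O(\log n)$ nodes \cite[Section 6.2.3]{Knuth}. Copying the changed paths instead of overwriting them, as in \cite{ST}, we represent all words with $O(N\log n)$ nodes in total.

Each node of one of these trees represents a fixed word $I$. Identifying corners with edges, the graph $G_I$ depends only on $I$. By Claim 2 there are two edges such that, whenever the node is in use, the second coordinates of its items fill exactly the interval between the corners on these edges. We store with the node its two children and the tests (b) for these two edges. A leaf also stores the tests (a) for its facet or for the facets of its cell, and a cell stores the label of its element. Finally, we store the tests (c) in order of time, together with the roots of the trees. Altogether there are $O(N\log n)$ records, each with $O(1)$ fields of $O(\log n)$ bits.

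\textbf{Step 4: the search.} Binary search with the tests (c) finds the tree for time $y_3$. Let $\mathcal L$ be the line through $y$ parallel to the first axis. The two tests (b) of a node decide whether one of its items meets $\mathcal L$.

We descend from the root to the polygon containing $y$. If no item of the second child of the current node meets $\mathcal L$, go to the first child. Otherwise, a descent from the second child finds its first item $X$ that meets $\mathcal L$. The tests (a) of $X$ decide whether $y$ lies to the left of $X\cap\mathcal L$. By Claim 1, the required polygon is under the first child if it does, and under the second child if it does not.

The search keeps $O(1)$ addresses, reads $O(\log^2n)$ records and evaluates $O(\log^2n)$ tests. It becomes a program if we run each loop for its maximal length, idling at leaves, and replace branches by conditional assignments. By Lemma~\ref{lem:table} and $g\le N/g$, each read takes $O(g\log n)$ steps and costs $O((N/g)\log n)$. This gives the stated bounds.
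\end{proof}

\subsection{Proofs from Section~\ref{sec:main}}\label{sec:proofmesh}

We remove diagonal bands from the join of two paths and fill them with cones, as in the topological construction of \cite[Section 4.1]{NSW}. The geometric construction in \cite[Section 4.2]{NSW} uses straight paths and other holes, and gives order $n^{3/2}$ independent choices. Here the paths are bent so that the bands themselves are star-shaped.

\begin{lemma}\label{lem:cone}
Let $X$ be a nonempty set of elements of a mesh. Call a face \emph{free} if it belongs to exactly one element of $X$. Suppose that a point $z$ lies strictly on the same side of each free face as that element. Then replacing $X$ by the cones from $z$ over the free faces gives a mesh.
\end{lemma}

\begin{proof}
Let $U$ be the union of the closed elements of $X$. Its boundary is the union of the closed free faces. The hypothesis holds for all $z'$ in a ball around $z$. A generic ray from a generic such $z'$ can cross $\partial U$ only outward. Taking limits, $U$ is star-shaped with respect to every point of the ball. So $z$ is interior to $U$, and every ray from $z$ meets $\partial U$ exactly once. The cones therefore fill $U$, meet each other in $z$ or in cones over common subsimplices, and meet the other elements only in subsimplices of their bases.
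\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mesh}]
\textbf{Step 1: the vertices.} Let $m=4h$, $s=2m+4$ and $q=3s$. For $0\le l\le m$ and $r\in\{3,7,\dots,4h-1\}$, put $\alpha_l=l+2$, $\beta_l=l-m-2$ and
\[
a_l=(1,q^l,q^l\beta_l,0),\qquad b_l=(0,1,\alpha_l,q^l),\qquad c_r=(1,q,0,q^r).
\]
We regard these vectors as points of an affine $3$-space, dividing each by the sum of its first, second and fourth coordinates. This sum is positive, so signs of linear functionals are unaffected. We write a linear functional as $H=[u,\varphi,u']$, with $u,u'\in\R$ and $\varphi:\R\to\R$ affine, so that
\[
H(a_l)=u+q^l\varphi(\beta_l),\qquad H(b_l)=\varphi(\alpha_l)+q^lu',\qquad H(c_r)=u+q\varphi(0)+q^ru'.
\]
For $0\le i,j<m$ define
\[
\varphi_i(t)=q^{-i}\big((1-q^{-1})(t-\beta_i)-1\big),\qquad
\psi_j(t)=q^{j+1}\big((1-q^{-1})(\alpha_j-t)-q^{-1}\big).
\]
Then $\varphi_i(\beta_l)=-q^{-l}$ for $l=i,i+1$, and $\psi_j(\alpha_l)=-q^l$ for $l=j,j+1$. Moreover
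\begin{equation}\label{eq:sizes}
1\le q^i\varphi_i(t)\le s,\qquad1\le q^{-j-1}\psi_j(-t)\le s\qquad\text{for }0\le t\le m+2 .
\end{equation}
In particular, the positive sequence $G_i(l)=q^{-l}\varphi_i(\alpha_l)$ satisfies $G_i(l+1)\le G_i(l)/3$. So it is strictly decreasing and strictly convex.

\textbf{Step 2: an initial mesh.} Let $T_{ij}$ have vertices $a_i,a_{i+1},b_j,b_{j+1}$. A functional vanishing at $a_i$ and $a_{i+1}$ has the form $H=[u,u\varphi_i,u']$, and then $H(b_l)=q^l(uG_i(l)+u')$. It vanishes at $b_j$ and $b_{j+1}$ only if it is zero. Hence $T_{ij}$ is nondegenerate.

Assign heights $\omega(a_l)=0$ and $\omega(b_l)=lq^l$, rescaled along with the vectors. Take $u=1/(G_i(j)-G_i(j+1))>0$ and $u'=-uG_i(j)-j$. Then
\[
(H+\omega)(a_l)=uq^l\big(q^{-l}+\varphi_i(\beta_l)\big),\qquad
(H+\omega)(b_l)=q^l\big(uG_i(l)+l+u'\big).
\]
These values vanish at the vertices of $T_{ij}$. By strict convexity they are positive at all other $a_l,b_l$. So every $T_{ij}$ is the projection of a lower facet of the convex hull of the lifted points $a_l,b_l$. This stays true if we add, at large heights, the four vertices of a tetrahedron $S$ containing all these points in its interior. It also stays true under a small generic perturbation of the heights. The lower facets then project to a mesh of $S$ which contains all $T_{ij}$ and does not subdivide $\partial S$.

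\textbf{Step 3: the position of $c_r$.} The functional $H=[q^l\psi_j(\beta_l),-\psi_j,-1]$ vanishes on the face $a_lb_jb_{j+1}$. By \eqref{eq:sizes}, it is positive at $a_{l-1}$ and negative at $a_{l+1}$, where these exist. Also by \eqref{eq:sizes},
\begin{equation}\label{eq:signa}
H(c_r)=q^l\psi_j(\beta_l)-q\psi_j(0)-q^r\quad
\begin{cases}>0&\text{if }l\ge2\text{ and }l+j\ge r,\\<0&\text{if }l=0\text{ or }l+j\le r-2.\end{cases}
\end{equation}
The functional $H=[1,\varphi_i,-G_i(l)]$ vanishes on the face $a_ia_{i+1}b_l$. It is positive at $b_{l-1}$ and negative at $b_{l+1}$, and
\begin{equation}\label{eq:signb}
H(c_r)=1+q\varphi_i(0)-q^{r-l}\varphi_i(\alpha_l)\quad
\begin{cases}>0&\text{if }l\ge r\text{ or }i+l>r,\\<0&\text{if }l\le r-2\text{ and }i+l<r.\end{cases}
\end{equation}
In each case one term carries a higher power of $q$ than all terms of the opposite sign, and $q>s+1$.

\textbf{Step 4: the holes.} For each $r$ let
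\begin{align*}
B_r&=\{T_{ij}:0\le i,j\le r-1,\ r-2\le i+j\le r\},\\
W_r&=\{T_{ij}:2\le i,j\le r-1,\ i+j=r+1,\ i\text{ and }j\text{ even}\}.
\end{align*}
All these sets are disjoint, and $\sum_r|W_r|=\sum_r(r-1)/2=h^2$. Let $X_r$ be the union of $B_r$ and an arbitrary subset of $W_r$. The table gives a necessary condition for each face of $T_{ij}\in X_r$ to be free, and the sign that \eqref{eq:signa} or \eqref{eq:signb} then yields.
\[
\begin{array}{l|l|c}
\text{face}&\text{free only if}&H(c_r)\\\hline
a_ib_jb_{j+1}&i=0\ \text{ or }\ i+j=r-2&-\\
a_{i+1}b_jb_{j+1}&i=r-1\ \text{ or }\ i+j\ge r&+\\
a_ia_{i+1}b_j&j=0\ \text{ or }\ i+j=r-2&-\\
a_ia_{i+1}b_{j+1}&j=r-1\ \text{ or }\ i+j\ge r&+
\end{array}
\]
In every row this is the sign of $H$ at the remaining vertex of $T_{ij}$. By Lemma~\ref{lem:cone}, we can replace the sets $X_r$, one after another, by cones from $c_r$. The result is a mesh of $S$ with at most $9h+6$ vertices.

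\textbf{Step 5: the values.} Let $v$ equal $1$ at the $a_l,b_l$ with even $l$, and $0$ at all other vertices. For $T_{ij}\in W_r$, \eqref{eq:signa} and \eqref{eq:signb} give $H(c_r)>0$ for all four faces. So the barycentric coordinates of $c_r$ with respect to $T_{ij}$ are positive at $a_i,b_j$ and negative at $a_{i+1},b_{j+1}$. Hence the segment $a_ib_j$ meets the triangle $c_ra_{i+1}b_{j+1}$ in a point $z_{ij}$, which does not depend on the chosen subsets.

If $T_{ij}\notin X_r$, the segment is an edge of the mesh and $v(z_{ij})=1$. If $T_{ij}\in X_r$, the face $a_{i+1}b_jb_{j+1}$ is free. Then the triangle is a face of the mesh and $v(z_{ij})=0$. The $h^2$ choices are independent. Finally, map $S$ affinely onto one element of a fixed mesh of $\Omega$ and extend $v$ by zero.
\end{proof}

\end{document}
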